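# Does the horizon matter in optimal stopping? Oracle inequalities in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a stopping rule from $n$ sample paths, given a bounded $d$-parameter linear model for the continuation value. Known guarantees for regression methods deteriorate with the number $N$ of exercise dates, and direct search over stopping rules is intractable. We give two polynomial-time algorithms whose oracle inequalities have no factor depending on $N$. The first has regret $O(\varepsilon_2+\sqrt{d\log n/n})$, where $\varepsilon_2^2$ is the squared approximation error summed over the dates. This is minimax optimal up to the logarithm. The second has regret $O(d^2\varepsilon_\infty+\sqrt{d/n}\,\log n)$, where $\varepsilon_\infty$ is the uniform approximation error, so a fixed amount of misspecification can be tolerated over any number of dates. Neither result needs Markov structure, mixing, smoothness or Bellman completeness.

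## 1 Introduction

Optimal stopping is one of the oldest applications of reinforcement learning (RL) with function approximation. The standard approach fits the continuation value by regression on sample paths, and stops when the payoff exceeds the fit [TVR99, TVR01, LS01]. It is widely used to price American options. It is also one of the few control problems in which value-based learning converges without any closure property of the function class.

The guarantees for this approach are much weaker than those for the regressions it is built from. Least squares over a bounded convex class of dimension $d$ satisfies an oracle inequality
$$
\text{error}\ \lesssim\ \text{best approximation error}+\sqrt{d/n}, \tag{1}
$$
up to logarithms. For optimal stopping with $N$ dates, the standard finite-sample bounds carry constants exponential in $N$ [Egl05, Zan13, BRS18]. Even with unlimited data, the regret bounds under discount factor $\gamma$ multiply the approximation error by $(1-\gamma)^{-3/2}$ [TVR99] or $(1-\gamma)^{-1}$ [VR10]. Some of this loss is real: temporal-difference (TD) fitting can have constant regret with an arbitrarily accurate one-parameter model (Example 2). One can instead maximize the empirical payoff over stopping rules, but that problem is NP-hard [VR10, GM22].

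This leads to the following question.

> *Can a polynomial-time algorithm learn a stopping rule that satisfies an oracle inequality like (1), with constants that do not depend on the number of exercise dates?*

We show that it can. Our contributions are these.

- We prove a pathwise energy inequality for a weighted TD form on an arbitrary grid of stopping times. The energy controls both the regret of a stopping rule and the sampling noise.
- Using only least-squares fits, we obtain (1) with a universal constant, with the squared approximation error summed over dates. A lower bound matches both terms. In discounted problems the approximation factor becomes $(1-\gamma)^{-1/2}$.
- For the uniform norm we obtain an oracle inequality with approximation factor $O(d^2)$, whatever the number of dates. The algorithm ends a Bellman backup only at dates that carry information about the parameter.

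Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

**Notations:** We write $x\vee y$ and $x\wedge y$ for the maximum and minimum, and $x_+=x\vee0$. The letters $c,C$ denote positive universal constants, which we have not optimized. A dyadic number is one of $1,\frac12,\frac14,\dots$. The symbol $\sum_i$ denotes a sum over sample paths, with the path index suppressed in the summand.

### 1.1 Related work

**Regression methods for stopping:** Tsitsiklis and Van Roy [TVR99, TVR01] bounded the error of the projected Bellman fixed point. Van Roy [VR10] improved the factor in the regret of the greedy rule to order $(1-\gamma)^{-1}$. Finite-sample analyses include [Egl05, Zan13, BRS18, BhRS18]. Some of these works cover unbounded or non-convex classes, which we do not. The difficulty of taking $N$ large is studied in [BKS19].

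**Other methods for stopping:** Desai, Farias and Moallemi [DFM12] obtain the factor $(1-\gamma)^{-1/2}$ for a dual upper bound on the value. Their method uses one-step conditional expectations, and the guarantee does not cover a stopping rule. The expansion in [GC18] needs no function class, but requires nested simulation. Policy search has generalization bounds [BBH+20, GM22], which presuppose the solution of a non-convex problem.

**Horizon-free RL:** Jiang and Agarwal [JA18] asked whether sample complexity must grow with the horizon. Horizon-free bounds are known for tabular and linear mixture models [ZJD22, ZG22], both of which restrict the transition kernel. Standard bounds for misspecified linear value functions multiply the uniform error by $\sqrt d$ and a power of the horizon [LSW20].

**Energy arguments:** The relation between TD updates and Dirichlet forms appears in [Oll18]. Mou [Mou25, Mou26] used coercivity under the law of the observed process to prove oracle inequalities for controlled elliptic diffusions, and solved the resulting variational inequalities by repeated regression. Our Lemma 1 is a nonlinear, pathwise form of the energy identity in [Mou25, Lemma 2]. Its weight comes from the log-loss, whose adaptivity to variance is used in [FK21, AWL+24]. We absorb noise into a quadratic offset as in [LRS15].

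## 2 Preliminaries

Let $(g_t)_{t=0}^N$ be a payoff process with values in $[0,1]$, adapted to a filtration $(\mathcal F_t)$. Define
$$
V^*=\sup_\tau\mathbb E g_\tau,\qquad \mathrm{Reg}(\tau)=V^*-\mathbb E g_\tau,
$$
where $\tau$ ranges over stopping times with values in $\{0,\dots,N\}$. A learned rule is evaluated on a fresh path.

### 2.1 Bellman equations

The value $V$ and the continuation value $Q$ are given by $V_N=Q_N=g_N$ and
$$
Q_t=\mathbb E[V_{t+1}\mid\mathcal F_t],\qquad V_t=g_t\vee Q_t\qquad(t<N).
$$
We have $V^*=\mathbb EV_0$. The cost of continuing at date $t$ is
$$
a_t=V_t-Q_t=(g_t-Q_t)_+,
$$
and $V_t+\sum_{s<t}a_s$ is a martingale.

For an approximation $q$ of $Q$, we always set $q_N=g_N$. The associated rule with slack $\lambda\ge0$ is
$$
\tau(q,\lambda)=\min\{t:\ q_t\le g_t+\lambda\}.
$$
Slack is a classical device for constructing nearly optimal rules [Shi78].

### 2.2 Observational model

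The model is
$$
q^\theta_t=b_t+\langle\theta,\phi_t\rangle\qquad(t<N,\ \theta\in\Theta),
$$
with adapted offsets $b_t$ and features $\phi_t\in\mathbb R^d$. Here $d$ counts the coefficients of all dates together. We make one assumption.

> **(BC)** The set $\Theta\subseteq[-R,R]^d$ is compact and convex with nonempty interior, and $R\ge1$. Almost surely, $\|\phi_t\|_\infty\le1$ and $q_t^\theta\in[0,1]$ for all $t<N$ and $\theta\in\Theta$.

Other bounded ranges reduce to $[0,1]$ by an affine rescaling. The two approximation errors are
$$
\varepsilon_2=\min_{\theta\in\Theta}\Big(\sum_{t<N}\mathbb E(q_t^\theta-Q_t)^2\Big)^{1/2},\qquad
\varepsilon_\infty=\min_{\theta\in\Theta}\ \max_{t<N}\|q_t^\theta-Q_t\|_{L^\infty}.
$$

The learner observes $2n$ independent copies of the path $(g,b,\phi)$, where $n\ge2$. It cannot restart the process from a chosen state. Both of our algorithms use $n$ paths to build a list of rules. They then *validate* the list: they return the rule $\hat\tau$ with the largest average payoff $\hat V$ on the other $n$ paths.

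### 2.3 Some illustrative examples

**Example 1 (Discounted problems).** Let $(X_t)$ be a stationary Markov chain with law $\pi$. Take $g_t=\gamma^tg(X_t)$ and $q_t^\theta=\gamma^tq^\theta(X_t)$, and let $Q^\infty$ be the infinite-horizon continuation function. Truncation at date $N$ changes each discounted value by at most $\gamma^N$, so
$$
\varepsilon_2\le\frac{\min_\theta\|q^\theta-Q^\infty\|_{L^2(\pi)}}{\sqrt{1-\gamma^2}}+\sqrt N\gamma^N. \tag{2}
$$
The last term vanishes as $N\to\infty$. ♣

**Example 2 (Failure of one-step fitting).** Let $g_0=1/4$, $g_N=1/2$, and $g_t=0$ otherwise, so that $Q_t\equiv1/2$. Let $\phi_t=1/2+\epsilon s_t$ with independent uniform signs $s_t$ and $\epsilon\le1/2$. Take $q_t^\theta=\theta\phi_t$ with $\theta\in[0,1]$. Then $\varepsilon_\infty\le\epsilon$. The projected Bellman equation
$$
\sum_{t<N}\mathbb E\big[\phi_t\,(q_t^\theta-g_{t+1}\vee q^\theta_{t+1})\big]=0
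$$
has the solution $\theta=1/(1+4N\epsilon^2)$. Once $N\ge\epsilon^{-2}$, the fitted rule stops immediately and has regret $1/4$. ♣

### 2.4 Benchmark: exhaustive search

Suppose $|q_t-Q_t|\le\epsilon$ for all $t$. The rule $\tau=\tau(q,\epsilon)$ never continues at a date with $a_t>0$, and it satisfies $V_\tau-g_\tau\le2\epsilon$. Its regret is therefore at most $2\epsilon$. Validating a fine net of parameters and slacks thus gives regret $O(\varepsilon_\infty+\sqrt{d\log(Rn)/n})$, in time exponential in $d$. Our aim is to keep the independence of $N$ in polynomial time.

## 3 Main results

We begin with the inequality that underlies both algorithms. We then treat the two norms in turn.

### 3.1 A pathwise energy inequality

A *grid* is a sequence of stopping times $0=\sigma_0\le\dots\le\sigma_N=:\zeta$ that increases strictly until it reaches $\zeta$. Let $K$ be the first index with $\sigma_K=\zeta$. For a process $u$, write $u_{[k]}=u_{\sigma_k}$. On $[0,1]$ define
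$$
\omega(x)=\frac1{1+x}+\frac1{2-x}\in\Big[\frac43,\frac32\Big],\qquad \ell(x,y)=\int_y^x\omega(z)\,dz .
$$

Fix an adapted process $q$ with values in $[0,1]$, and put $v=q\vee g$. Fix a grid, and a stopping time $\tau$ that is always one of its points. The weighted TD form is
$$
B[u]=\sum_{k<K}w_k\,\omega(q_{[k]})\,\big(q_{[k]}-v_{[k+1]}\big)\,u_{[k]},\qquad w_k=1+\mathbf 1\{\sigma_k\ge\tau\}. \tag{3}
$$
It is linear in $u$ and can be computed from the observed path.

For the analysis, let $p$ be a second adapted process with values in $[0,1]$. Define the errors $h=q-Q$, $\bar h=v-V$ and $e=p-Q$, and set
$$
\begin{aligned}
\Delta_k&=\bar h_{[k+1]}-h_{[k]}, &\kappa_k&=h_{[k]}^2-\bar h_{[k]}^2,\\
Y_k&=V_{[k+1]}-Q_{[k]}, &H_k&=w_k\big\{\ell(q_{[k]},Q_{[k]})-\omega(q_{[k]})e_{[k]}\big\}.
\end{aligned}
$$
Note that $|Y_k|\le1$ and $|H_k|\le3(|h_{[k]}|+|e_{[k]}|)\le6$. Since $\bar h$ lies between $0$ and $h$,
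$$
\kappa_k\ \ge\ |h_{[k]}|\,|h_{[k]}-\bar h_{[k]}|\ \ge\ (h_{[k]}-\bar h_{[k]})^2. \tag{4}
$$

**Lemma 1.** *On every path,*
$$
B[q-p]\ \ge\ \frac1{100}\Big\{\sum_{k<K}(\Delta_k^2+\kappa_k)+\bar h_\tau^2\Big\}-2\bar h_\zeta^2-226\sum_{k<K}e_{[k]}^2-\sum_{k<K}\Big(H_kY_k-\frac{H_k^2Y_k^2}{900}\Big). \tag{5}
$$
*If moreover $q_t\ge g_t+\lambda/2$ for $t<\tau$ and $v_\tau\le g_\tau+3\lambda/2$, for some $\lambda>0$, then*
$$
\sum_{k<K}\kappa_k+\bar h_\tau^2\ \ge\ \frac\lambda2\Big\{\sum_{k:\,\sigma_k<\tau}a_{[k]}+V_\tau-g_\tau\Big\}-\lambda^2. \tag{6}
$$

The proof is in Section 4.1.

Each part of the construction has its own purpose. The slack makes $\kappa_k$ pay for stopping too late. Doubling the weight from $\tau$ onward produces the term $\bar h_\tau^2$, which pays for stopping too early. The factor $\omega$ produces the offset $H_k^2Y_k^2$, which absorbs the noise however it is spread over the dates.

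### 3.2 An optimal oracle inequality by repeated regression

The first algorithm is a damped and reweighted form of fitted value iteration.

**Algorithm 1.** For each dyadic $\lambda\ge n^{-1/2}$, set $\eta=\lambda^2/N$ and $M=\lceil N^2/\lambda^4\rceil$, and pick any $\theta_1\in\Theta$. For $j=1,\dots,M$:

1. Let $q=q^{\theta_j}$ and $v=q\vee g$. Round each coordinate of $\theta_j$ to the nearest multiple of $\lambda/d$, call the result $\tilde\theta$, and let $\tau_j=\tau(q^{\tilde\theta},\lambda)$.
2. On each training path, form the responses
$$y_t=q_t+\eta\,(1+\mathbf 1\{t\ge\tau_j\})\,\omega(q_t)\,(v_{t+1}-q_t),\qquad t<N.$$
3. Choose $\theta_{j+1}\in\arg\min_{\theta\in\Theta}\sum_i\sum_{t<N}(q_t^\theta-y_t)^2$.

For each $\lambda$, add $\lceil\log_2n\rceil$ independent uniform draws from $\tau_1,\dots,\tau_M$ to the list. Finally, validate the list.

**Theorem 1.** *Under (BC), Algorithm 1 solves $O(N^2n^2)$ least-squares problems over $\Theta$, and its output satisfies*
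$$
\mathbb E\,\mathrm{Reg}(\hat\tau)+\mathbb E|\hat V-V^*|\ \le\ C\Big(\varepsilon_2+\sqrt{\frac{d\log(Rn)}n}\Big).
$$

The proof is in Section 4.2.

When the model is exact, $\tilde O(d/\epsilon^2)$ paths give an $\epsilon$-optimal rule, with no dependence on $N$, not even a logarithmic one. With $k$ separate coefficients at each date, the statistical term is $\tilde O(\sqrt{kN/n})$. In the discounted setting, (2) gives the approximation factor $C(1-\gamma)^{-1/2}$. For bounded models this improves the factor of [VR10] by a square root.

An error of size $\epsilon$ at every date gives $\varepsilon_2=\sqrt N\epsilon$. The next result shows that this accumulation cannot be avoided when errors are measured in $L^2$.

**Proposition 1.** *Let $n,N,d\ge1$ and $\epsilon\ge0$. For any learner there is a Markov instance satisfying (BC) with $R=1$, and a $\theta\in\Theta$ with $\max_t\mathbb E(q_t^\theta-Q_t)^2\le\epsilon^2/N$, on which*
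$$
\mathbb E\,\mathrm{Reg}(\hat\tau)\ge c\min\{1,\ \epsilon+\sqrt{d/n}\}.
$$
*This holds even if the learner observes the full state.*

The proof is in Section 4.4.

### 3.3 An oracle inequality in the uniform norm

Inequality (5) charges one squared approximation error per grid point. To remove the accumulation, we place grid points only where they reveal more about $\theta$ than they cost. We measure what a point reveals against a shrinking convex set $\mathcal K$ of candidate parameters, as in the center-of-gravity method [BV04].

For $z\in\mathbb R^d$, let $\mathrm{sd}(z)$ be the standard deviation of $\langle\theta,z\rangle$ when $\theta$ is uniform on $\mathcal K$. An *approximate center* of $\mathcal K$ is a point $\theta_c\in\mathcal K$ together with a Euclidean norm $\|\cdot\|$ such that, for all $z$,
$$
|\mathbb E\langle\theta_c-\theta,z\rangle|\le\mathrm{sd}(z)/20,\qquad \|z\|\le\mathrm{sd}(z)\le2\|z\|. \tag{7}
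$$
Suppose we are given a separation oracle for $\mathcal K\subseteq[-R,R]^d$ and numbers $\nu,\alpha\in(0,1)$. In time polynomial in $d$, $\log(R/\nu)$ and $1/\alpha$, one can either certify $\mathrm{vol}(\mathcal K)\le\nu$ or compute an approximate center with probability $1-\alpha$. This follows from ellipsoidal rounding [GLS88, Theorem 4.6.1] and estimation of the mean and covariance by random walks [KLS97, LV07].

**Algorithm 2.** Let $T=\lceil10d\log(2n^2)\rceil+10$, $m=\lfloor n/T\rfloor$ and $x=\log(4nT)$. If $m=0$, validate an arbitrary rule. Otherwise split the training paths into $T$ batches of size $m$. For each dyadic $\epsilon\ge n^{-2}$, start a run with $\mathcal K=\Theta$ and
$$
\delta=2\cdot10^5\epsilon,\qquad\rho=12d\delta,\qquad\lambda=\max\{126d\rho,\ \sqrt{x/m}\}.
$$
The run performs the following round on each batch in turn.

1. Compute an approximate center, with failure probability $1/(nT)$. End the run if instead the volume is certified to be at most $e^{-1}(2n^2)^{-d}\mathrm{vol}(\Theta)$.
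2. Let $q=q^{\theta_c}$ and $\tau=\tau(q,\lambda)$. Add $\tau$ to the list.
3. On each path, call a date $t<N$ *critical* if $q_t\le g_t+\rho$. Let $\zeta$ be the first critical date with $\|\phi_t\|\le20\rho$, or $N$ if there is none. Set $\sigma_0=0$. While $\sigma_k<\zeta$, let $\sigma_{k+1}$ be the first $t>\sigma_k$ such that
$$t\in\{\tau,N\},\quad\text{or }t\text{ is critical},\quad\text{or }\|\phi_t-\phi_{[k]}\|>\delta .$$
4. Call an index $k$ *active* if $1\le k<K$ and $\sigma_k\ne\tau$. Let $J$ be the number of active indices in the batch. With $u=q-q^\theta$, define $W(\theta)=\sum_iB[u]$ and
$$P(\theta)=\sum_i\sum_{k\text{ active}}\Big\{(u_{[k]}-u_{[k-1]})^2+\big(q_{[k]}\wedge g_{[k]}-q^\theta_{[k]}\big)_+^2\Big\}.$$
Keep in $\mathcal K$ only the points that satisfy
$$W(\theta)\ \ge\ P(\theta)/1200-227\epsilon^2J+\epsilon^2. \tag{8}$$

After all runs, validate the list.

Since $\rho\le\lambda$, we have $\tau\le\zeta$, so $\tau$ is a grid point. Since $W$ is affine and $P$ is convex and explicit, $\mathcal K$ stays convex and keeps an efficient separation oracle.

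**Theorem 2.** *Under (BC), the output of Algorithm 2 satisfies*
$$
\mathbb E\,\mathrm{Reg}(\hat\tau)+\mathbb E|\hat V-V^*|\ \le\ C\Big(d^2\varepsilon_\infty+\sqrt{\frac dn}\,\log n\Big).
$$
*If $\Theta$ has a separation oracle and contains a ball of known radius $r$, the number of arithmetic operations and oracle calls is polynomial in $n$, $N$, $d$ and $\log(R/r)$.*

The proof is in Section 4.3.

Here neither the constant nor the norm accumulates over dates. In Example 2 the regret is $O(\epsilon+n^{-1/2}\log n)$ for every $N$. The algorithm uses long Monte Carlo backups where the features barely move and continuing is clearly preferred. It uses one-step backups where stopping is plausible and the fit is uncertain. Compared with exhaustive search, it loses a factor $d^2$ in the approximation term and $\sqrt{\log n}$ in the statistical term. We do not know whether the factor $d^2$ is needed.

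## 4 Proofs

### 4.1 Proof of Lemma 1

We use a rescaled binary relative entropy on $[0,1]^2$:
$$
\Psi(x,y)=(1+y)\log\frac{1+y}{1+x}+(2-y)\log\frac{2-y}{2-x}.
$$

**Lemma 2.** *For $x,y,x',y',g\in[0,1]$, the following hold.*

*(a) $\frac23(x-y)^2\le\Psi(x,y)\le\frac34(x-y)^2$.*

*(b) $\Psi(x,y)-\Psi(x\vee g,y\vee g)\ge\frac23\{(x-y)^2-(x\vee g-y\vee g)^2\}$.*

*(c) With $h=x-y$, $\Delta=(x'-y')-h$ and $Y=y'-y$,*
$$
\omega(x)\,h\,(x-x')\ \ge\ \Psi(x,y)-\Psi(x',y')-\ell(x,y)Y+\frac{\Delta^2+h^2Y^2}{50}.
$$

The proof is in Appendix A.1. Part (c) is a quantitative form of the joint convexity of relative entropy.

Write $\Psi_k=\Psi(q_{[k]},Q_{[k]})$ and $\bar\Psi_k=\Psi(v_{[k]},V_{[k]})$. Apply (c) to the points $(q_{[k]},Q_{[k]})$ and $(v_{[k+1]},V_{[k+1]})$, multiply by $w_k\ge1$, and sum over $k<K$:
$$
B[h]\ge\sum_kw_k(\Psi_k-\bar\Psi_{k+1})-\sum_kw_k\ell(q_{[k]},Q_{[k]})Y_k+\frac1{50}\sum_k(\Delta_k^2+h_{[k]}^2Y_k^2).
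$$
For every $j\le K$,
$$
\sum_{j\le k<K}(\Psi_k-\bar\Psi_{k+1})=\bar\Psi_j+\sum_{j\le k<K}(\Psi_k-\bar\Psi_k)-\bar\Psi_K .
$$
Add this identity for $j=0$ and for the index $j$ with $\sigma_j=\tau$. By (a) and (b),
$$
\sum_kw_k(\Psi_k-\bar\Psi_{k+1})\ge\frac23\sum_k\kappa_k+\frac23\bar h_\tau^2-\frac32\bar h_\zeta^2 .
$$
Next, $q_{[k]}-v_{[k+1]}=-\Delta_k-Y_k$ and $3|e\Delta|\le\Delta^2/100+225e^2$. Hence
$$
-B[e]\ge\sum_kw_k\omega(q_{[k]})e_{[k]}Y_k-\sum_k\Big(\frac{\Delta_k^2}{100}+225e_{[k]}^2\Big).
$$
Finally, $H_k^2Y_k^2/900\le(h_{[k]}^2Y_k^2+e_{[k]}^2)/50$. Since $B[q-p]=B[h]-B[e]$, these bounds give (5).

For (6), suppose $\sigma_k<\tau$ and $a_{[k]}>0$. Then $h_{[k]}\ge\lambda/2$ and $h_{[k]}-\bar h_{[k]}=a_{[k]}$, so (4) gives $\kappa_k\ge\lambda a_{[k]}/2$. Also $V_\tau-g_\tau\le|\bar h_\tau|+3\lambda/2$, and therefore
$$
\bar h_\tau^2\ge\frac\lambda2|\bar h_\tau|-\frac{\lambda^2}{16}\ge\frac\lambda2(V_\tau-g_\tau)-\lambda^2 .\qquad\blacksquare
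$$

### 4.2 Proof of Theorem 1

We first record two concentration bounds for a general grid containing $\tau$. Write $\mathbb E_k$ for conditional expectation given $\mathcal F_{\sigma_k}$, and define
$$
A_k=\mathbb E_k\sum_{\sigma_k<t<\sigma_{k+1}}a_t,\qquad L=\sum_{k:\,\sigma_k<\tau}(a_{[k]}+A_k)+V_\tau-g_\tau .
$$
By optional sampling, $\mathbb E_kY_k=-A_k$ on $\{k<K\}$.

**Lemma 3.** *Fix the grid and $\tau$, and take $m$ independent paths. For $x>0$, each of the following holds with probability at least $1-e^{-x}$.*

*(a) $\sum_iL\ge\frac m2\mathrm{Reg}(\tau)-4x$.*

*(b) For given $s>0$ and $\mathcal F_{\sigma_k}$-measurable $D_k$ with $|D_k|\le1/(2s)$,*
$$
\sum_i\sum_{k<K}(D_kY_k-sD_k^2Y_k^2)\le-\sum_i\sum_{k<K}D_kA_k+\frac xs .
$$

The proof is in Appendix A.2.

In the rest of this subsection the grid is $\sigma_k=k$, so $K=N$, $A_k=0$ and $\bar h_\zeta=0$. We may assume $d\le n$, since otherwise the bound is trivial. Let $p$ be the member of the model that attains $\varepsilon_2$, and set
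$$
\hat\varepsilon^2=\frac1n\sum_i\sum_{t<N}e_t^2,\qquad x=d\log(5dRn).
$$
Because of the rounding, all rules that Algorithm 1 can form belong to a deterministic set $\mathcal T$ with $\log|\mathcal T|\le2x$.

**Lemma 4.** *With probability at least $1-2/n$, simultaneously for all $\tau\in\mathcal T$ and all $q=q^\theta$ with $\theta\in\Theta$,*
$$
\sum_i\sum_{t<N}\big(H_tY_t-H_t^2Y_t^2/900\big)\le Cx .
$$

The proof is in Appendix A.3.

Rounding changes $q$ by at most $\lambda/2$, so (6) applies to $q^{\theta_j}$ and $\tau_j$. Let $B_j$ be the corresponding form (3). Combine Lemmas 1 and 4 with Lemma 3(a), the latter at level $3x$ and with a union bound over $\mathcal T$. With probability at least $1-3/n$, for all $\lambda$ and $j$,
$$
\frac1n\sum_iB_j[q^{\theta_j}-p]\ \ge\ \frac\lambda{400}\mathrm{Reg}(\tau_j)-C\Big(\lambda^2+\hat\varepsilon^2+\frac xn\Big). \tag{9}
$$

We bound the left side as in online gradient descent [Zin03]. Let $\|u\|_n^2=\frac1n\sum_i\sum_{t<N}u_t^2$. Step 3 projects $y$ in this norm onto a convex set containing $p$, and $|y_t-q_t|\le3\eta$. Therefore
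$$
\|q^{\theta_{j+1}}-p\|_n^2\le\|q^{\theta_j}-p\|_n^2-\frac{2\eta}n\sum_iB_j[q^{\theta_j}-p]+9\eta^2N .
$$
Summing over $j$ shows that the average of the left side of (9) is at most $N/(2\eta M)+9\eta N/2\le5\lambda^2$. Thus
$$
\frac1M\sum_{j=1}^M\mathrm{Reg}(\tau_j)\le C\Big(\lambda+\frac{\hat\varepsilon^2+x/n}\lambda\Big).
$$

Let $\hat r=\hat\varepsilon+\sqrt{x/n}$. If $\hat r\le1$, the algorithm uses some $\lambda\in[\hat r,2\hat r]$, and for this $\lambda$ the average regret is at most $C\hat r$. If $\hat r>1$, the same bound is trivial. By Markov's inequality, each random draw has regret at most twice the average with probability at least $1/2$. So with probability at least $1-4/n$ the list contains a rule of regret at most $C\hat r$.

By Hoeffding's inequality, with probability at least $1-1/n$ all validation averages are within $C\sqrt{\log n/n}$ of their means. On these events, both $\mathrm{Reg}(\hat\tau)$ and $|\hat V-V^*|$ are at most $C\hat r$. Both quantities are always at most $1$, and $\mathbb E\hat\varepsilon\le\varepsilon_2$. Taking expectations proves the bound. Summing $M$ over the values of $\lambda$ gives the number of regressions. $\blacksquare$

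### 4.3 Proof of Theorem 2

We use three facts from convex geometry.

- A convex body in $\mathbb R^d$ whose uniform law has mean zero and identity covariance lies in the centered ball of radius $d+1$ [KLS95, Theorem 4.1].
- One-dimensional marginals of the uniform law on a convex body are log-concave [LV07, Theorem 5.1].
- A log-concave variable of unit variance has density at most $1$, and is at least its mean with probability at least $1/e$ [LV07, Lemmas 5.4 and 5.5].

Together with (7), they give for every $z$
$$
\max_{\theta\in\mathcal K}|\langle\theta_c-\theta,z\rangle|\le6d\|z\|, \tag{10}
$$
$$
\mathbb P_{\theta\sim\mathrm{Unif}(\mathcal K)}\big(\langle\theta_c-\theta,z\rangle\ge\mathrm{sd}(z)/10\big)\ge\frac1e-\frac3{20}\ge\frac15. \tag{11}
$$

The next two lemmas concern a round in which (7) holds. The first says that the cut always removes volume. The second says that it rarely removes an accurate parameter unless the current rule is already good.

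**Lemma 5.** *For every realization of the batch, the cut (8) removes at least one tenth of the volume of $\mathcal K$.*

**Lemma 6.** *Condition on $\mathcal K$ and its approximate center. Let $\theta\in\mathcal K$ satisfy $\max_t\|q_t^\theta-Q_t\|_{L^\infty}\le\epsilon$. If $\mathrm{Reg}(\tau)>C_1\lambda$ with $C_1=2\cdot10^6$, then $\theta$ satisfies (8) with probability at least $1-2e^{-x}$.*

They are proved in Sections 4.3.1 and 4.3.2. We first deduce the theorem.

We may assume $T\le n$ and $\varepsilon_\infty\le1/2$, since otherwise the bound is trivial. Consider the run with the smallest $\epsilon\ge2\varepsilon_\infty$. It has $\epsilon\le4\varepsilon_\infty+2n^{-2}$, and so
$$
\lambda\le C\big(d^2\varepsilon_\infty+\sqrt{d/n}\,\log n\big).
$$
Let $\theta^\circ$ attain $\varepsilon_\infty$, and set
$$
\mathcal G=(1-\epsilon/2)\theta^\circ+(\epsilon/2)\Theta\subseteq\Theta .
$$
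All members of the model take values in $[0,1]$, so every point of $\mathcal G$ has uniform error at most $\epsilon$. Moreover, $\mathrm{vol}(\mathcal G)\ge(2n^2)^{-d}\mathrm{vol}(\Theta)$.

Let $\mathcal E$ be the event that all center computations of this run succeed and all its rules have regret above $C_1\lambda$. On $\mathcal E$, Lemma 5 or the early termination test shows that the final volume is at most $e^{-1}(2n^2)^{-d}\mathrm{vol}(\Theta)$. Hence at least half of $\mathcal G$ has been removed.

On the other hand, fix $\theta\in\mathcal G$. By Lemma 6, the probability that $\mathcal E$ occurs and $\theta$ is removed is at most $2Te^{-x}=1/(2n)$. Averaging over $\theta\in\mathcal G$ gives $\mathbb P(\mathcal E)/2\le1/(2n)$.

Thus, with probability at least $1-2/n$, the list contains a rule of regret at most $C_1\lambda$. The list has $O(n\log n)$ entries, so validation finishes the proof as in Section 4.2. There are $O(T\log n)$ rounds, each of polynomial cost. $\blacksquare$

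#### 4.3.1 Proof of Lemma 5

Let $\theta$ be uniform on $\mathcal K$, so that $u_t=\langle\theta_c-\theta,\phi_t\rangle$. An active index $k$ has $\sigma_k<\zeta$ and $\sigma_k\ne\tau$. It therefore falls into one of two cases.

- We have $\|\phi_{[k]}-\phi_{[k-1]}\|>\delta$. By (11), $(u_{[k]}-u_{[k-1]})^2\ge\delta^2/100$ with probability at least $1/5$.
- The date $\sigma_k$ is critical and $\|\phi_{[k]}\|>20\rho$. Then $q_{[k]}\wedge g_{[k]}-q^\theta_{[k]}\ge u_{[k]}-\rho$. By (11), this is at least $\rho\ge\delta$ with probability at least $1/5$.

So each of the $J$ summands of $P$ is at least $\delta^2/100$ with probability at least $1/5$. A variable in $[0,1]$ with mean at least $1/5$ is at least $1/10$ with probability at least $1/9$. Applying this to the fraction of large summands gives
$$
\mathbb P\big(P(\theta)\ge J\delta^2/1000\big)\ge1/9. \tag{12}
$$

Write $W(\theta)=\langle\theta_c-\theta,z\rangle$ and $S=227\epsilon^2J$. If $\mathrm{sd}(z)\ge10S$, then (11) applied to $-z$ gives $W\le-S$ with probability at least $1/5$. Such points violate (8).

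If $\mathrm{sd}(z)<10S$, then $\mathbb EW^2\le101S^2$, so $\mathbb P(W\ge100S)\le0.0101$. On the event in (12), the choice of $\delta$ gives $P/1200\ge101S$. Hence (8) fails with probability at least $1/9-0.0101>1/10$. $\blacksquare$

#### 4.3.2 Proof of Lemma 6

The hypothesis forces $\lambda\le1$. We apply Lemma 1 with $p=q^\theta$, so that $h=u+e$ and $|e|\le\epsilon$, and bound its terms in turn.

**Terminal term.** If $\zeta=N$, then $\bar h_\zeta=0$. Otherwise (10) gives $|\bar h_\zeta|\le|h_\zeta|\le120d\rho+\epsilon\le\lambda$.

**Skipped dates.** Suppose $\sigma_k<t<\sigma_{k+1}$ and $a_t>0$. Put $s=q_t-g_t$. The date $t$ is not critical, so $s>\rho$. Since $Q_t<g_t$, we have $h_t>s$. Also $\|\phi_t-\phi_{[k]}\|\le\delta$, so (10) gives $|u_t-u_{[k]}|\le\rho/2$. Therefore $h_{[k]}\ge s/2-2\epsilon>0$, and
$$
H_k\ge\frac43\Big(\frac s2-2\epsilon\Big)-\frac32\epsilon\ge\frac s2 .
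$$
If in addition $\sigma_k<\tau$, then $t<\tau$, because $\tau$ is a grid point. In that case $s>\lambda$.

Consequently, all skipped $a_t$ vanish on the $\mathcal F_{\sigma_k}$-measurable event $\{H_k<\frac\lambda2\mathbf 1\{\sigma_k<\tau\}\}$. On that event $A_k=0$. This proves
$$
H_kA_k\ge\frac\lambda2A_k\mathbf 1\{\sigma_k<\tau\}.
$$
By Lemma 3(b), with probability at least $1-e^{-x}$,
$$
-\sum_i\sum_{k<K}\Big(H_kY_k-\frac{H_k^2Y_k^2}{900}\Big)\ge\frac\lambda2\sum_i\sum_{k:\,\sigma_k<\tau}A_k-900x. \tag{13}
$$

**Penalty.** For $1\le k<K$, (4) gives $(h_{[k]}-h_{[k-1]})^2\le2\Delta_{k-1}^2+2\kappa_k$. Hence
$$
(u_{[k]}-u_{[k-1]})^2\le4\Delta_{k-1}^2+4\kappa_k+8\epsilon^2 .
$$
Since $h-\bar h=q\wedge g-Q\wedge g\ge q\wedge g-Q$, we also have
$$
(q_{[k]}\wedge g_{[k]}-q^\theta_{[k]})_+^2\le2\kappa_k+2\epsilon^2 .
$$
Summing over the active indices,
$$
\frac1{200}\sum_i\sum_{k<K}(\Delta_k^2+\kappa_k)\ge\frac{P(\theta)}{1200}-\frac{\epsilon^2J}{120}. \tag{14}
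$$

**Conclusion.** Sum (5) over the batch. Apply (14) to one half of the energy term and (6) to the other half. Then use (13), the terminal bound, $\sum_iK\le J+2m$ and $\epsilon\le\lambda$. The result is
$$
W(\theta)\ge\frac{P(\theta)}{1200}-227\epsilon^2J+\frac\lambda{400}\sum_iL-455m\lambda^2-900x .
$$
By Lemma 3(a), $\sum_iL\ge mC_1\lambda/2-4x$ with probability at least $1-e^{-x}$. Since $x\le m\lambda^2$, the last three terms then add up to at least $m\lambda^2(C_1/800-1356)\ge\epsilon^2$. This is (8). $\blacksquare$

### 4.4 Proof of Proposition 1

We use Assouad's method. Fix an integer $m\ge1$, signs $s\in\{\pm1\}^m$, and
$$
0\le\beta\le\min\{1/4,\ \sqrt{m/(64n)}\}.
$$
Independently draw a date $U$ uniformly from $\{0,\dots,N-1\}$ and a label $Z$ uniformly from $\{1,\dots,m\}$. Before $U$, the chain waits with payoff $0$. At $U$, it reveals $Z$ and offers $1/2$. At $U+1$, it offers a Bernoulli payoff with mean $1/2+\beta s_Z$. All later payoffs are $0$. Thus
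$$
Q_t=\frac12+\frac\beta2+\frac1{2m}\sum_z\beta s_z\ \ (t<U),\qquad Q_U=\frac12+\beta s_Z,\qquad Q_t=0\ \ (U<t<N).
$$

For a rule $\tau$, let $p_z=\mathbb P(\tau>U\mid Z=z)$, which does not depend on $s$. Then
$$
\mathrm{Reg}(\tau)\ge\frac\beta m\sum_z\big[(1-p_z)\mathbf 1\{s_z=1\}+p_z\mathbf 1\{s_z=-1\}\big].
$$
Flipping one sign changes the law of the $2n$ paths by at most $32n\beta^2/m\le1/2$ in relative entropy. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation. Averaging over $s$, every learner has expected regret at least $\beta/4$.

First take $m=d$, the largest allowed $\beta$, and $\Theta=[-\beta,\beta]^d$. The formula for $Q$ is affine in $\theta=\beta s$, so it defines an exact model satisfying (BC). This gives the lower bound $c\min\{1,\sqrt{d/n}\}$.

Next take $m=4n$, $\beta=\epsilon\wedge\frac14$ and $\Theta=[0,1/2]^d$. Let $q^\theta$ equal $1/2+\theta_1$ before $U$, $1/2$ at $U$, and $0$ afterwards. For a suitable $\theta_1$, the only error occurs at $U$, so the mean squared error at each date is $\beta^2/N$. This gives the lower bound $c\min\{1,\epsilon\}$. The larger of the two bounds proves the claim. $\blacksquare$

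## 5 Discussion

With a bounded linear model, polynomial-time learning of stopping rules pays no statistical price for the number of exercise dates. The number of paths is that of a $d$-parameter regression, up to logarithms. Mean squared approximation errors accumulate only as much as they must, and uniform approximation errors do not accumulate at all. Three questions remain.

- Exhaustive search has a constant approximation factor in the uniform norm, whereas Theorem 2 has $d^2$. The best factor attainable in polynomial time is unknown. This matters when each date has its own coefficients, since $d$ then grows with $N$.
- Our constants and iteration counts are large. It would be useful to know whether a single-pass stochastic version of either algorithm has the same guarantees.
- The telescoping in Lemma 1 relies on every stopping rule following the same path until it stops. It is not clear which other control problems admit such an inequality.

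## A Proofs of technical lemmas

### A.1 Proof of Lemma 2

Differentiation gives $\partial_x\Psi=\omega(x)(x-y)$ and $\partial_y\Psi=-\ell(x,y)$. Since $\Psi(y,y)=0$, the value $\Psi(x,y)$ is the integral of $\omega(z)$ over the triangle
$$
\{(z,z'):\ z\text{ lies between }x\text{ and }y,\ \ z'\text{ lies between }z\text{ and }y\}.
$$
This triangle has area $(x-y)^2/2$, which proves (a). The triangle for $(x\vee g,y\vee g)$ is either contained in it or has zero area, which proves (b).

For (c), let $X=x'-x$. Take a point $(\xi,\upsilon)$ on the segment from $(x,y)$ to $(x',y')$, and put $\tilde h=\xi-\upsilon$. The second derivative of $\Psi$ at this point in the direction $(X,Y)$ equals
$$
\frac{\alpha^2}{1+\upsilon}+\frac{\beta^2}{2-\upsilon},\qquad\text{where}\quad\alpha=\Delta-\frac{\tilde hX}{1+\xi},\quad\beta=\Delta+\frac{\tilde hX}{2-\xi}.
$$
It is at least $S/2$, where $S=\alpha^2+\beta^2$.

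The number $\Delta$ is a convex combination of $\alpha$ and $\beta$, so $\Delta^2\le S$. Also $\beta-\alpha=\omega(\xi)\tilde hX$, so $\tilde h^2X^2\le9S/8$. Now use $Y=X-\Delta$, $|h-\tilde h|\le|\Delta|$ and $|\tilde h|,|Y|\le1$ to get
$$
\tilde h^2Y^2\le2\tilde h^2X^2+2\Delta^2\le\frac{17}4S,\qquad h^2Y^2\le2\tilde h^2Y^2+2\Delta^2\le\frac{21}2S .
$$
The second derivative is therefore at least $(\Delta^2+h^2Y^2)/23$ along the whole segment. Taylor's formula gives (c). $\blacksquare$

### A.2 Proof of Lemma 3

For (a), let
$$
\alpha_k=(a_{[k]}+A_k)\mathbf 1\{\sigma_k<\tau\}=(V_{[k]}-\mathbb E_kV_{[k+1]})\mathbf 1\{\sigma_k<\tau\}.
$$
Telescoping gives $\mathbb EL=\mathrm{Reg}(\tau)$ and $\mathbb E_k\sum_{j\ge k}\alpha_j\le1$. Hence
$$
\mathbb E\Big(\sum_k\alpha_k\Big)^2\le2\,\mathbb E\sum_k\alpha_k\,\mathbb E_k\sum_{j\ge k}\alpha_j\le2\,\mathbb E\sum_k\alpha_k .
$$
Since $V_\tau-g_\tau\in[0,1]$, it follows that $\mathbb EL^2\le4\mathbb EL$. As $L\ge0$,
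$$
\mathbb Ee^{-L/4}\le1-\frac{\mathbb EL}4+\frac{\mathbb EL^2}{32}\le e^{-\mathbb EL/8}.
$$
Multiplying over paths and applying Markov's inequality proves (a).

For (b), use $e^{y-y^2}\le1+y$ for $|y|\le1/2$. On $\{k<K\}\in\mathcal F_{\sigma_k}$,
$$
\mathbb E_k\exp(sD_kY_k-s^2D_k^2Y_k^2)\le1-sD_kA_k\le e^{-sD_kA_k}.
$$
Thus $\exp\sum_i\sum_{k<K}\big(sD_k(Y_k+A_k)-s^2D_k^2Y_k^2\big)$ has mean at most $1$. Markov's inequality proves (b). $\blacksquare$

### A.3 Proof of Lemma 4

On the full grid,
$$
\sum_{t<N}\mathbb EY_t^2=\sum_{t<N}\mathbb E(V_{t+1}^2-Q_t^2)\le1+2\,\mathbb E\sum_{t<N}a_t\le3 .
$$
So $S:=\sum_i\sum_tY_t^2\le3n^2$ with probability at least $1-1/n$.

Write $H_t(\theta)$ to show the dependence on $q=q^\theta$, with $\tau\in\mathcal T$ held fixed. Since $|\omega'|\le3/4$, we have $|H_t(\theta)-H_t(\theta')|\le5\|\theta-\theta'\|_1$. For $j\ge0$, let $\Theta_j\subseteq\Theta$ be a $2^{-j}n^{-2}$-net in $\ell_1$. A volume bound allows $\log|\Theta_j|\le(j+2)x$. Put
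$$
x_j=(3j+8)x,\qquad \beta_j=15\cdot2^{-j}n^{-2}.
$$

We apply Lemma 3(b) in two ways. First, for each $\theta_0\in\Theta_0$, take $s=1/900$ and level $x_0$ to get
$$
\sum_i\sum_t\big(H_t(\theta_0)Y_t-H_t(\theta_0)^2Y_t^2/900\big)\le900x_0 .
$$
Second, consider $j\ge1$ and each pair $(\theta',\theta'')\in\Theta_j\times\Theta_{j-1}$ at distance at most $3\cdot2^{-j}n^{-2}$. Take $D=H(\theta')-H(\theta'')$, $s=1/(2\beta_j)$ and level $x_j$ to get
$$
\sum_i\sum_tD_tY_t\le\beta_j(S/2+2x_j).
$$
Over all these points, pairs and rules $\tau\in\mathcal T$, the total failure probability is at most $\sum_{j\ge0}e^{-(j+3)x}\le1/n$.

For any $\theta\in\Theta$, telescope along its nearest points in the nets. On $\{S\le3n^2\}$, the links contribute at most $\sum_{j\ge1}\beta_j(S/2+2x_j)\le Cx$. Replacing $H(\theta_0)$ by $H(\theta)$ in the quadratic term costs at most $60n^{-2}S/900\le1$. This proves the lemma. $\blacksquare$
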